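\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A\arabic{assump}}

\begin{document}

\title{A Quantile-Normalized Monotone Tree Network\\ without Local Traps under Independent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a deep network yields a stationary point, whereas most statistical guarantees for deep networks concern a global minimizer. A kernel expansion of the input removes the bad full-rank critical points of the unpenalized loss, but Sun and Liang pointed out that this property may not survive regularization. We construct a deep kernel network for which a statistical form of the property does survive, at every depth. The network is a layered tree of bounded fan-in. Each unit is a kernel expansion with slopes bounded above and away from zero and with bounded curvature, and each hidden unit is quantile-normalized. The inputs are independent with known marginals, or are reweighted to be nearly so, and the noise is sub-Gaussian. We prove that \emph{every} stationary point of the constrained, penalized, end-to-end least squares loss satisfies an oracle inequality, with a leading factor polynomial in the number of inputs. The model may be misspecified and need not be over-parameterized. Projected gradient descent reaches this accuracy from any feasible start in polynomially many steps. If the regression function is such a network with H\"older units of smoothness above two, then spline units give the minimax rate up to a logarithm, and all hidden units are recovered. On the same class, every fixed-kernel method suffers from the curse of dimensionality.
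\end{abstract}

\section{Introduction}

The usual statistical explanation for the success of deep learning is composition. When a regression function is built from low-dimensional pieces, a layered model can estimate it at a rate governed by the dimension of the pieces \citep{HM07,SH20,KL21}. These results assume that a nonconvex loss has been minimized globally, or nearly so. A training algorithm only delivers an approximately stationary point. One would therefore like to know whether there are deep nonlinear networks for which every such point is statistically as good as the global minimizer.

One line of work approaches this question through over-parameterization. \citet{GT92} and \citet{NH17} showed that the full-rank critical points of a pyramidal network are global minima if the training inputs are linearly independent. \citet{SL22} observed that a radial basis function (RBF) kernel in the first layer supplies this independence, even for a narrow network. The minima in question interpolate the data, however, and those authors noted that the argument may break down once a penalty is added. Gradient descent also converges globally on very wide networks \citep{ALS19,DLL19}, where it inherits the rates of a fixed kernel \citep{ZWW26}.

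A second line of work exploits hierarchical structure by fitting one layer at a time \citep{MS18,RDK26,TDP26,D26}. \citet{D26} names the absence of joint training as a limitation of this approach. \citet{AL23} do analyze joint training, for over-parameterized networks with quadratic activations and targets in which higher layers contribute progressively less. Landscape results at arbitrary depth are available for linear networks \citep{K16} and tree tensor networks \citep{FWB26}. They concern local minima, and leave saddle points in place. We know of no earlier result that gives a compositional rate to all stationary points of a nonlinear network of arbitrary depth.

This paper proves such a result for a model that we call the quantile-normalized kernel network (QK-Net). It carries the kernel expansion of \citet{SL22} from the first layer to every unit, as in deep kernel learning \citep{BGR19}. It also has three further features. The units are arranged in a tree, as in a convolutional network with non-overlapping windows. They are increasing in each argument, with bounded slopes and curvature. Finally, each hidden unit is passed through its own distribution function. \emph{For independent inputs, or inputs reweighted to be nearly independent, every stationary point of the regularized loss of a QK-Net competes with the best network in the class, up to an estimation error and a factor polynomial in the input dimension.} This is the sense in which the network has no local traps. The statement includes saddle points and points on the boundary of the constraint set.

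Several ingredients have precedents. Monotone networks with learned multivariate units appear in \citet{YDC17}, and quantile normalization is a distribution-level relative of batch normalization \citep{IS15}. That a monotone link correlates the residual with the direction of the truth is the idea behind the Isotron \citep{KS09,KKK11}, and behind the landscape analysis of a single neuron in \citet{MBM18}. Descent through rearrangements that preserve a distribution is familiar from optimal transport \citep{AHT03}. The aim of bounding the statistical error of all stationary points follows \citet{LW15}. Our contribution is to show that normalization makes the single-neuron correlation available at every hidden unit, however wrong the layers above it are, and to control the accumulation of errors over the layers.

Section 2 introduces the network and states the main results. Section 3 derives rates and lower bounds, and Section 4 discusses the restrictions. The theorems are proved in the Appendix.

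\section{A Quantile-Normalized Kernel Network}

\subsection{The Network}

Let $\cL_0=\{1,\dots,p\}$ index the inputs, and let $\cL_1,\dots,\cL_h$ be layers of units, where $\cL_h=\{o\}$ consists of the output unit. A unit $v\in\cL_l$ has a set of children $\ch(v)\subset\cL_{l-1}$ of size $k_v$, with $2\le k_v\le k$. These sets partition $\cL_{l-1}$. Thus $2^h\le p\le k^h$.

Fix $\kappa\ge 8k$. Let $\cC_v=\cC_v(\kappa)$ be the convex set of $C^1$ functions $g$ on $[0,1]^{k_v}$ such that
\begin{equation}\label{class}
|g|\le\kappa,\qquad \kappa^{-1}\le\partial_jg\le\kappa,\qquad \partial_jg\text{ is $\kappa$-Lipschitz},\qquad j=1,\dots,k_v,
\end{equation}
and put $\cC=\prod_v\cC_v$. For $g\in\cC_v$, let $\Phi_g$ and $\phi_g$ be the distribution function and the density of $g(Z)$, where $Z$ is uniform on $[0,1]^{k_v}$. The normalized unit is $N_g=\Phi_g\circ g$. It depends on $g$ alone, and not on the data. The QK-Net with parameter $\theta=(g_v)_v\in\cC$ maps $x\in[0,1]^p$ to $F_\theta(x)$ through
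\begin{equation}\label{net}
\begin{split}
A_j&=x_j,\quad j\in\cL_0,\\
A_v&=N_{g_v}(A_{\ch(v)}),\quad v\in\cL_1\cup\dots\cup\cL_{h-1},\\
F_\theta&=g_o(A_{\ch(o)}).
\end{split}
\end{equation}
When the input is uniform, every $A_v$ is uniform on $[0,1]$, and the children of a unit are independent.

Any composition of continuous, strictly increasing functions along the tree can be written in the form (\ref{net}), by absorbing the quantile function of each hidden unit into its parent. The bounds (\ref{class}) are a real restriction, though, because they are imposed on the quantile scale.

\begin{assump}\label{A1}
Each unit $v$ is assigned a reproducing kernel Hilbert space $\cH_v$ of functions on $[0,1]^{k_v}$. The parameter space is $\Theta=\Theta_1\times\dots\times\Theta_h$, where $\Theta_l$ is a nonempty closed convex subset of $\prod_{v\in\cL_l}\cH_v$ contained in $\prod_{v\in\cL_l}\cC_v$.
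\end{assump}

Assumption \ref{A1} allows norm constraints, as well as weight sharing within a layer. We write $\|\theta\|_\cH^2=\sum_v\|g_v\|_{\cH_v}^2$ and $|\theta|_{C^1}=\max_v\|g_v\|_{C^1}$. Norms and inner products without a subscript are those of $L^2$ under Lebesgue measure. The letters $c$ and $C$ denote positive constants that depend only on $(k,\kappa)$ and may change from line to line. Since $2^h\le p$, a product of $h$ such constants is at most $p^C$.

The network is continuously differentiable along segments of $\cC$. By Lemma \ref{calc} in the Appendix, the derivative of $N_g$ in a direction $\zeta$ is
\begin{equation}\label{tangent}
\cT_g[\zeta](u)=\phi_g(g(u))\,\big\{\zeta(u)-\E[\zeta(Z)\mid g(Z)=g(u)]\big\}.
\end{equation}
For a loss $U$ with directional derivative $DU$, define
\[
\gap_U(\theta)=\sup_{\theta'\in\Theta}\big\{-DU(\theta)[\theta'-\theta]\big\}\ge0 .
\]
We call $\theta\in\Theta$ \emph{stationary} if $\gap_U(\theta)=0$. Every local minimum over $\Theta$ is stationary, and so is every point at which the gradient vanishes.

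\subsection{The Population Loss Surface}

Consider two networks $\theta,\theta^*\in\cC$, and mark the quantities of the second with a star. Let $J_l$ be the derivative of $F=F_\theta$ when layer $l$ moves in the direction $(g_v^*-g_v)_{v\in\cL_l}$ and the other layers are held fixed. Then $\langle F^*-F,J_l\rangle$ is the rate at which this move lowers $\frac12\|F-F^*\|^2$. Theorem \ref{pop} says that if none of these $h$ moves helps much, the two networks nearly agree at every unit.

\begin{theorem}\label{pop}
Let $\theta,\theta^*\in\cC$ and $\delta\ge0$. If
\begin{equation}\label{hyp}
\langle F^*-F,J_l\rangle\le\delta\|J_l\|+\delta^2,\qquad l=1,\dots,h,
\end{equation}
then
\[
\|F-F^*\|+\max_{v\ne o}\|A_v-A_v^*\|\le p^C\delta .
\]
In particular, if Assumption \ref{A1} holds and $\theta^*\in\Theta$, then $U(\theta)=\frac12\|F_\theta-F^*\|^2$ satisfies $U\le p^C\gap_U$ on $\Theta$, and every stationary point of $U$ is a global minimum.
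\end{theorem}

The mechanism is easiest to see at a hidden unit $v$ whose children are already correct. Average the back-propagated residual over the inputs that do not feed $v$. By independence, the result is a function $\mu(A_v^*,A_v)$ of two scalars. Since both networks are increasing, $\mu$ increases in its first argument. Its dependence on the second argument reflects the errors of the upper layers, and we have no control over it. But the velocity (\ref{tangent}) has conditional mean zero given $A_v$. Hence only a conditional covariance survives, and that covariance has the right sign. Lemma \ref{unit} makes this quantitative.

\begin{lemma}\label{unit}
Let $g,g^*\in\cC_v$, let $Z$ be uniform on $[0,1]^{k_v}$, and put
\[
A=N_g(Z),\qquad B=N_{g^*}(Z),\qquad \dot A=\cT_g[g^*-g](Z),\qquad \sigma=\|N_g-N_{g^*}\|_\infty .
\]
\begin{itemize}
\item[(i)] We have $\E[\dot A\mid A]=0$ and $\E[\dot A^2\mid A]\le C\Var(B\mid A)$. If $\mu$ is continuous on $[0,1]^2$ and $\partial_b\mu(b,a)\ge s(a)\ge0$ whenever $|b-a|\le\sigma$, then
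\[
\E[\mu(B,A)\dot A\mid A]\ge c\,s(A)\Var(B\mid A).
\]
\item[(ii)] Let $w>0$ be continuous on $[0,1]$, with $w(a')\le2w(a)$ whenever $|a-a'|\le\sigma$. Then
\[
\E[w(A)(A-B)^2]\le C\,\E[w(A)\Var(B\mid A)].
\]
\end{itemize}
\end{lemma}

Using Lemma \ref{unit} with $w\equiv1$ would lose a factor $p^C$ at each layer, and so $p^{Ch}$ in total. To obtain a polynomial bound, we measure the error of each unit in a norm weighted by the sensitivity of the output to that unit. In these norms, each layer costs only a constant factor.

\subsection{The Regularized Empirical Loss Surface}

Let $(X^{(i)},Y^{(i)})$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and let $f_0(x)=\E[Y\mid X=x]$. For $\lambda\ge0$ and a fixed weight function $\varpi$, the training loss is
\begin{equation}\label{loss}
U_n(\theta)=\frac1{2n}\sum_{i=1}^n\varpi(X^{(i)})\big\{Y^{(i)}-F_\theta(X^{(i)})\big\}^2+\lambda\|\theta\|_\cH^2 .
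\end{equation}

\begin{assump}\label{A2}
(i) $|f_0|\le\kappa$ and $\E[\exp\{(Y-f_0(X))^2/\kappa^2\}\mid X]\le2$; (ii) $X$ has a density $q$ on $[0,1]^p$, $0\le\varpi\le\kappa$, and $\|\varpi q-1\|_\infty\le p^{-C_0}$, where $C_0$ is a sufficiently large constant depending only on $(k,\kappa)$.
\end{assump}

Independent inputs with known continuous marginals can be transformed to be uniform. Then \ref{A2}-(ii) holds with $\varpi\equiv1$, and (\ref{loss}) is ordinary penalized least squares. Dependent inputs are discussed in Section \ref{hyper}. No structure is assumed for $f_0$.

Let $M_n$ be the logarithm of the smallest size of a $1/n$-net of $\Theta$ in the norm $|\cdot|_{C^1}$, with net points in $\Theta$. It is finite by the Arzel\`a--Ascoli theorem.

\begin{theorem}\label{main}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Fix $\theta^*\in\Theta$ and $\xi\ge1$. With probability at least $1-e^{-\xi}$, every $\theta\in\Theta$ satisfies
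\begin{equation}\label{oracle}
\|F_\theta-f_0\|^2+\max_{v\ne o}\|A_v-A_v^*\|^2\le p^C\Big\{\|F_{\theta^*}-f_0\|^2+\lambda\|\theta^*\|_\cH^2+\frac{M_n+\xi}{n}+\gap_{U_n}(\theta)\Big\}.
\end{equation}
\end{theorem}

The first three terms in braces are those of the standard covering-number bound for a global minimizer of (\ref{loss}). The fourth vanishes at a stationary point. Theorem \ref{main} does not say that all stationary points of $U_n$ have the same training loss. It says that all of them predict well, and that all of them have approximately the hidden units of any good network in the class.

\subsection{The Projected Gradient Algorithm}

By Theorem \ref{main}, any algorithm that makes the gap small is statistically adequate. We analyze the simplest one.

\begin{assump}\label{A3}
The kernels are scaled so that $\|g\|_{C^1}\le\|g\|_{\cH_v}$ for all $g\in\cH_v$. For some $R\ge1$, we have $\|\theta\|_\cH\le R$ on $\Theta$ and $\lambda R^2\le1$.
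\end{assump}

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm 1: Projected gradient training of QK-Net}

\smallskip
\textbf{Input}: any $\theta^{(0)}\in\Theta$, the number of iterations $T$, and $\Lambda=p^{C_1}\{1+n^{-1}\sum_i(Y^{(i)})^2\}$, where $C_1=C_1(k,\kappa)$ is sufficiently large.

\smallskip
For $t=0,\dots,T-1$:

\quad\textbf{STEP 1. Back propagation}: compute the gradient $\nabla U_n(\theta^{(t)})\in\prod_v\cH_v$ from (\ref{tangent}).

\quad\textbf{STEP 2. Parameter updating}: let $\theta^{(t+1)}$ be the projection of $\theta^{(t)}-\Lambda^{-1}\nabla U_n(\theta^{(t)})$ onto $\Theta$.

\smallskip
\textbf{Output}: $\hat\theta=\theta^{(t+1)}$ for a value of $t$ that minimizes $\|\theta^{(t+1)}-\theta^{(t)}\|_\cH$.}}
\medskip

\begin{theorem}\label{alg}
Suppose Assumptions \ref{A1}--\ref{A3} hold and $T\ge R^2n^2$. Fix $\theta^*\in\Theta$ and $\xi\ge1$. With probability at least $1-e^{-\xi}$, for every initial value $\theta^{(0)}\in\Theta$, the output $\hat\theta$ satisfies (\ref{oracle}) without the term $\gap_{U_n}$.
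\end{theorem}

Two comments on the algorithm are in order.
\begin{itemize}
\item All layers are updated together, and only the final output is compared with the response. The projection splits into one convex problem per layer, or one per unit if the constraints do not couple the units.
\item The normalization and its derivative are integrals in at most $k$ dimensions, whatever the depth. Theorem \ref{alg} counts iterations with exact gradients and projections.
\end{itemize}

\subsection{Hyperparameter Setting}\label{hyper}

The tree and the direction in which each input acts are part of the architecture. A poor choice enters (\ref{oracle}) through the approximation error. A larger $\kappa$ enlarges the class and also the exponent $C$. The kernels and $\lambda$ are chosen to balance the first three terms of (\ref{oracle}), just as they would be for a global minimizer.

For dependent inputs, $\varpi$ should approximate $1/q$. The accuracy required by \ref{A2}-(ii) does not depend on $n$. If $p$ is fixed and $q\ge2/\kappa$ is continuous, one can therefore use the reciprocal of a histogram with fixed, sufficiently small bins, computed from an independent sample of inputs. It satisfies \ref{A2}-(ii) with probability tending to one as that sample grows, and Theorem \ref{main} applies conditionally on it. The cost of this preliminary step can be exponential in $p$.

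\section{Illustrative Examples}

This section applies the theory to two choices of kernel, compares the result with fixed-kernel methods, and shows why monotonicity is imposed. We take $n\ge3$ and $\xi=\log n$. The constants may now also depend on the bandwidth or the smoothness.

\subsection{An RBF kernel example}

Let each $\cH_v$ be generated by an RBF kernel of fixed bandwidth, scaled as in \ref{A3}. Take $\Theta=\{\theta\in\cC:\|\theta\|_\cH\le\sqrt n\}$ and $\lambda=1/n$. Each admissible unit extends to an entire function that is bounded by $C\sqrt n$ on the complex polydisc of radius $3$. By Cauchy's estimates, a Taylor polynomial of degree $C\log n$ approximates it within $1/(4n)$ in $C^1$. Discretizing the coefficients gives $M_n\le Cp\log^{k+1}n$. Theorems \ref{main} and \ref{alg} then yield a nearly parametric rate.

\begin{corollary}
In this setting, suppose Assumption \ref{A2} holds and $f_0=F_{\theta^*}$ with $\theta^*\in\Theta$. With probability at least $1-1/n$, every stationary point of $U_n$ satisfies
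\[
\|F_\theta-f_0\|^2+\max_{v\ne o}\|A_v-A_v^*\|^2\le p^C\,\frac{\|\theta^*\|_\cH^2+\log^{k+1}n}{n}.
\]
The same bound holds for the output of Algorithm 1 with $T\ge n^3$.
\end{corollary}

\subsection{A H\"older smooth example}

Fix $\beta>2$. Let $\mathcal F_\beta$ be the set of networks (\ref{net}) whose units lie in $\cC_v(\kappa/2)$ and have $\beta$-H\"older norm at most $\kappa$. This norm is the largest of the sup norms of the derivatives of order below $\beta$ and the H\"older seminorms of the highest such derivatives.

Let $\cH_v$ consist of the tensor-product splines of degree $\lceil\beta\rceil$ on a uniform grid of mesh $1/K$, where $K\asymp(n/\log n)^{1/(2\beta+k)}$. Give it the Euclidean norm of the B-spline coefficients, multiplied by $CK$. Take $\Theta=\prod_v(\cH_v\cap\cC_v)$. Then \ref{A3} holds with $R$ polynomial in $(n,p)$, and we take any $\lambda\le1/(nR^2)$.

A spline quasi-interpolant approximates a unit of $f_0\in\mathcal F_\beta$, and its derivatives of order $j\le2$, with uniform error $CK^{j-\beta}$ \citep{S07}. It therefore belongs to $\cC_v(\kappa)$ when $n\ge C$. By Lemma \ref{smooth} in the Appendix, the resulting network and its hidden units are uniformly within $p^CK^{-\beta}$ of those of $f_0$. A volume bound gives $M_n\le CpK^k\log n$. Theorems \ref{main} and \ref{alg} now give the following.

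\begin{corollary}\label{holder}
In this setting, suppose Assumption \ref{A2} holds, $f_0\in\mathcal F_\beta$ has hidden units $A_v^0$, and $n\ge C$. With probability at least $1-1/n$, every stationary point of $U_n$ satisfies
\[
\|F_\theta-f_0\|^2+\max_{v\ne o}\|A_v-A_v^0\|^2\le p^C\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+k)}.
\]
The same bound holds for the output of Algorithm 1 with $T\ge R^2n^2$.
\end{corollary}

Call $\hat f$ a \emph{fixed-kernel estimator} if it lies in a linear space of dimension at most $n+1$ that depends only on $X^{(1)},\dots,X^{(n)}$. This covers all linear smoothers. It also covers support vector regression with any kernel chosen without looking at the responses.

\begin{theorem}\label{lower}
Fix a tree with $k_o=k$. Let $X$ be uniform, and let $Y-f_0(X)$ be standard normal and independent of $X$. There is $c'>0$, depending on the tree, $\kappa$ and $\beta$, such that for all large $n$,
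\[
\sup_{f_0\in\mathcal F_\beta}\E\|\hat f-f_0\|^2\ge
\begin{cases}
c'n^{-2\beta/(2\beta+k)}&\text{for every estimator }\hat f,\\
c'n^{-2\beta/p}&\text{for every fixed-kernel estimator }\hat f.
\end{cases}
\]
\end{theorem}

For a fixed tree of this kind, the worst stationary point of the QK-Net loss is thus minimax optimal up to a logarithm. When $p>2\beta+k$, its worst-case error decays polynomially faster than that of the best fixed-kernel estimator.

\subsection{A non-monotone example}

The sign constraint in (\ref{class}) cannot simply be removed. Let $h\ge2$, drop the constraint at one unit $v\in\cL_1$, and set $g_v=-g_v^*$. Then $A_v=1-A_v^*$, so the averaged residual $\mu(A_v^*,A_v)$ is a function of $A_v$. By (\ref{tangent}), the derivative of the population loss in $g_v$ vanishes in every direction, whatever the other units are. Choose those units to minimize the loss over their compact sets (\ref{class}). The resulting point is stationary. It is not a global minimum, since $F$ decreases in the inputs of $v$ while $F^*$ increases in them.

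\section{Discussion}

We have shown that a regularized nonlinear network of arbitrary depth can be free of local traps and still outperform every fixed kernel. The argument does not use interpolation, so no eigenvalue of a Gram matrix enters the bounds. Monotonicity plays the role of the full-rank condition of \citet{NH17}, with the difference that it is a convex constraint which the algorithm can maintain.

The result does not cover the fully connected network of \citet{SL22}, and it does not address their quantification of prediction uncertainty. It needs a tree in which each input is used once, increasing units, and approximate independence under the weighted design. We do not know whether the normalization or the reweighting can be dispensed with, and we have not optimized the exponent in $p^C$. Nor do we claim that the class is hard for layerwise methods. The point is that the end-to-end loss needs no such schedule and no special initialization.

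A natural next case is that of networks with overlapping receptive fields. There the averaged residual at a unit is no longer a function of two scalars, so a different argument will be needed.

\appendix
\section{Appendix}

We write $a\asymp b$ if $cb\le a\le Cb$. In Sections \ref{sA1} and \ref{sA2}, $d=k_v$ denotes the number of arguments of the unit under study, so $2\le d\le k$.

\subsection{Differentiability of the Network}\label{sA1}

Let $g\in\cC_v$ and write $u=(u_1,u')$. For $t\in\mathbb R$, let $D_g(t)=\{u':g(0,u')<t<g(1,u')\}$. For $u'\in D_g(t)$, let $\psi_g(t,u')$ solve $g(\psi_g,u')=t$. For $\zeta\in C^1$, put
\[
I_g[\zeta](t)=\int_{D_g(t)}\frac{\zeta}{\partial_1g}\big(\psi_g(t,u'),u'\big)\,du'.
\]
The change of variables $u_1\mapsto g(u)$ gives $\phi_g=I_g[1]$ and $I_g[\zeta](t)=\phi_g(t)\,\E[\zeta(Z)\mid g(Z)=t]$. Thus (\ref{tangent}) reads $\cT_g[\zeta]=\phi_g(g)\zeta-I_g[\zeta](g)$.

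\begin{lemma}\label{calc}
Let $g,\tilde g\in\cC_v$.
\begin{itemize}
\item[(i)] We have $|I_g[\zeta]|\le C\|\zeta\|_\infty$ and
$|I_g[\zeta](t)-I_{\tilde g}[\zeta](\tilde t)|\le C\|\zeta\|_{C^1}(|t-\tilde t|+\|g-\tilde g\|_{C^1})$.
\item[(ii)] For $t\in[g(0),g(\one)]$, we have $\phi_g(t)\asymp\min\{t-g(0),\,g(\one)-t\}^{d-1}$. Consequently,
\begin{equation}\label{slope}
\partial_jN_g(u)\asymp\min\{|u|_1,|\one-u|_1\}^{d-1}.
\end{equation}
\item[(iii)] If $\zeta=\tilde g-g$, then $\frac{d}{ds}N_{g+s\zeta}=\cT_{g+s\zeta}[\zeta]$ for $s\in[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first bound is immediate. Let $\eta=|t-\tilde t|+\|g-\tilde g\|_{C^1}$. On the symmetric difference of $D_g(t)$ and $D_{\tilde g}(\tilde t)$, either $g(0,u')$ or $g(1,u')$ is within $\eta$ of $t$. Since $\partial_2g\ge1/\kappa$, this set has measure at most $4\kappa\eta$. On the intersection, the two values of $\psi$ differ by at most $\kappa\eta$, so the two integrands differ by at most $C\|\zeta\|_{C^1}\eta$.

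(ii) The density $\phi_g(t)$ is comparable to the measure of $D_g(t)$. If $u'\in D_g(t)$, then $|u'|_1\le\kappa(t-g(0))$ and $|\one-u'|_1\le\kappa(g(\one)-t)$. This gives the upper bound. For the lower bound, choose $a$ with $g(a\one)=t$, so that $\min(a,1-a)\asymp\min\{t-g(0),g(\one)-t\}$. Every $u'$ with $|u'-a\one|_1<\kappa^{-2}\min(a,1-a)$ belongs to $D_g(t)$. Finally, (\ref{slope}) follows from $\partial_jN_g=\phi_g(g)\partial_jg$ and
\begin{equation}\label{corner}
g(u)-g(0)\asymp|u|_1,\qquad g(\one)-g(u)\asymp|\one-u|_1 .
\end{equation}

(iii) Extend $\psi_g$ by $0$ where $t\le g(0,u')$ and by $1$ where $t\ge g(1,u')$. Then $\Phi_g(t)=\int\psi_g(t,u')\,du'$. The function $s\mapsto\psi_{g+s\zeta}(t,u')$ is Lipschitz. For each $s$ and almost every $u'$, its derivative equals $-\zeta/\partial_1(g+s\zeta)$ if $u'\in D_{g+s\zeta}(t)$, and equals zero otherwise. Hence $\partial_s\Phi_{g+s\zeta}(t)=-I_{g+s\zeta}[\zeta](t)$. By (i), both partial derivatives of $(s,t)\mapsto\Phi_{g+s\zeta}(t)$ are continuous, and the chain rule completes the proof.
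\end{proof}

For $v\ne o$, let $G_v(a,x)$ be the output of the network when the value of node $v$ is replaced by $a\in[0,1]$. It depends on $x$ only through the inputs that are not below $v$, and $F_\theta(x)=G_v(A_v,x)$. The chain rule gives
\begin{equation}\label{chain}
DF_\theta[\zeta]=\zeta_o(A_{\ch(o)})+\sum_{l=1}^{h-1}\sum_{v\in\cL_l}\partial_aG_v(A_v,x)\,\cT_{g_v}[\zeta_v](A_{\ch(v)}).
\end{equation}

\begin{lemma}\label{smooth}
For $\theta,\tilde\theta\in\cC$, the outputs and hidden units of the two networks differ uniformly by at most $p^C\max_v\|g_v-\tilde g_v\|_\infty$. Moreover,
\[
\|DF_\theta[\zeta]\|_\infty\le p^C|\zeta|_{C^1},\qquad
\|DF_\theta[\zeta]-DF_{\tilde\theta}[\zeta]\|_\infty\le p^C|\zeta|_{C^1}|\theta-\tilde\theta|_{C^1},
\]
and $\partial_aG_v$ is bounded by $p^C$ and is $p^C$-Lipschitz in $a$.
\end{lemma}

\begin{proof}
By Lemma \ref{calc}, $N_g$ is $C$-Lipschitz and $\|N_g-N_{\tilde g}\|_\infty\le C\|g-\tilde g\|_\infty$. Induction over the layers gives the first claim. The same lemma shows that $\nabla N_g(u)$ and $\cT_g[\zeta](u)/\|\zeta\|_{C^1}$ are bounded by $C$ and are $C$-Lipschitz in $(u,g)$, with the $C^1$ norm on $g$. Now $\partial_aG_v$ is a product of at most $h$ partial derivatives of units, and (\ref{chain}) has at most $p$ terms. The remaining claims follow.
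\end{proof}

\subsection{Proof of Lemma \ref{unit}}\label{sA2}

\begin{proof}
(i) Conditioning on $A$ is the same as conditioning on $t=g(Z)$. Since $\cT_g[g]=0$,
\[
\dot A=\phi_g(t)\{g^*(Z)-\E[g^*(Z)\mid A]\},
\]
which has conditional mean zero. Let $Z'$ be a conditionally independent copy of $Z$ given $A$, and define $B'$ and $\dot A'$ from it. Then
\[
\dot A-\dot A'=\phi_g(t)\{g^*(Z)-g^*(Z')\},\qquad B-B'=\int_{g^*(Z')}^{g^*(Z)}\phi_{g^*}(t^*)\,dt^*.
\]
By (\ref{corner}), the relations $t^*-g^*(0)\asymp t-g(0)$ and $g^*(\one)-t^*\asymp g(\one)-t$ hold at both ends of the interval of integration, and hence throughout it. Lemma \ref{calc}-(ii) gives $\phi_{g^*}(t^*)\asymp\phi_g(t)$ there. Therefore $\dot A-\dot A'=\omega\,(B-B')$ for a random $\omega\in[c,C]$. The two inequalities now follow from
\[
\E[\dot A^2\mid A]=\tfrac12\E[(\dot A-\dot A')^2\mid A],\qquad
\E[\mu(B,A)\dot A\mid A]=\tfrac12\E[\{\mu(B,A)-\mu(B',A)\}(\dot A-\dot A')\mid A].
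\]

(ii) Let $m(a)=\E[B\mid A=a]$ and $\nu=\E[w(A)\{B-m(A)\}^2]$. The function $m$ need not be increasing, so we first replace it by one that is.

For $z$ in the slice $\Sigma=\{z\in[0,1]^d:|z|_1=d/2\}$, consider the path
\[
\gamma_z(s)=2sz\quad(0\le s\le\tfrac12),\qquad \gamma_z(s)=\one-2(1-s)(\one-z)\quad(\tfrac12\le s\le1).
\]
Along it, both $N_g$ and $N_{g^*}$ increase strictly from $0$ to $1$. Hence $N_{g^*}=m_z(N_g)$ on the path, where $m_z$ is increasing and $|m_z(a)-a|\le\sigma$. Since $|\gamma_z(s)|_1=d\cdot s$, (\ref{slope}) shows that the derivative of $s\mapsto N_g(\gamma_z(s))$ is at most $C\min(s,1-s)^{d-1}$. Therefore
\[
\int_0^1w(a)\{m_z(a)-m(a)\}^2\,da\le C\int_0^1\big[w(N_g)\{N_{g^*}-m(N_g)\}^2\big](\gamma_z(s))\,\min(s,1-s)^{d-1}\,ds .
\]
The map $(s,z)\mapsto\gamma_z(s)$ sends $(0,1)\times\Sigma$ injectively into the cube, and its Jacobian is a constant multiple of $\min(s,1-s)^{d-1}$. So the average of the right side over $z\in\Sigma$ is at most $C\nu$. As $A$ is uniform, some $z$ satisfies $\E[w(A)\{m_z(A)-m(A)\}^2]\le C\nu$, and hence
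\[
\E[w(A)\{B-m_z(A)\}^2]\le C\nu .
\]

Put $\chi(a)=\int_0^a\sqrt w$. Both $B$ and $m_z(A)$ lie within $\sigma$ of $A$, where $w$ is within a factor two of $w(A)$. Thus $\|\chi(B)-\chi(m_z(A))\|^2\le C\nu$. The variables $\chi(A)$ and $\chi(B)$ have the same law, and $\chi(A)$ is comonotone with $\chi(m_z(A))$. By the Hardy--Littlewood rearrangement inequality, the comonotone coupling of two laws minimizes the $L^2$ distance. Hence
\[
\|\chi(A)-\chi(m_z(A))\|\le\|\chi(B)-\chi(m_z(A))\| .
\]
The triangle inequality gives $\E[w(A)(A-B)^2]\le2\|\chi(A)-\chi(B)\|^2\le C\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{pop}}

\begin{proof}
Throughout, $X$ is uniform. Write $N_v=N_{g_v}$ for a hidden unit and $N_o=g_o$. Let $B_v=N_v^*(A_{\ch(v)})$ be the unit of the second network evaluated at the children of the first.

\medskip
\noindent\emph{Step 1: sensitivities.} For $v\ne o$, define
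\[
S_v(a,a^*)=\E[\partial_aG_v(a,X)\,\partial_aG_v^*(a^*,X)],\qquad w_v(a)=S_v(a,a),
\]
and put $S_o\equiv1$. Let $j$ be a child of $v$, and let $b$ and $b^*$ be the vectors of values of the other children of $v$ in the two networks. They are independent of the inputs that are not below $v$. The chain rule therefore gives
\begin{equation}\label{Srec}
S_j(a,a^*)=\E\Big[\partial_jN_v(a,b)\,\partial_jN_v^*(a^*,b^*)\,S_v\big(N_v(a,b),N_v^*(a^*,b^*)\big)\Big].
\end{equation}
Choose one sibling of $j$. Its two values are each uniform, so both lie in $[1/8,7/8]$ with probability at least $1/2$. On this event the two partial derivatives in (\ref{Srec}) are at least $c$, by (\ref{slope}) or (\ref{class}). Hence $\inf S_j\ge c\inf S_v$. Together with Lemma \ref{smooth}, this shows that
\begin{equation}\label{Sbound}
p^{-C}\le S_v\le p^C,\qquad S_v\text{ is $p^C$-Lipschitz}.
\end{equation}
For a random variable $W$, put $\|W\|_v^2=\E[w_v(A_v)W^2]$. For $0\le l<h$, define
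\[
\Delta_l^2=\sum_{v\in\cL_l}\|A_v-A_v^*\|_v^2,
\]
so that $\Delta_0=0$.

\medskip
\noindent\emph{Step 2: the derivative in a hidden layer.} Let $1\le l<h$ and $v\in\cL_l$. Put $\dot A_v=\cT_{g_v}[g_v^*-g_v](A_{\ch(v)})$ and
\[
\mu_v(a^*,a)=\E[\{G_v^*(a^*,X)-G_v(a,X)\}\,\partial_aG_v(a,X)].
\]
The derivative of $\mu_v$ in its first argument is $S_v(a,a^*)$. Integrating out the inputs that are not below $v$, we obtain from (\ref{chain}) that
\begin{equation}\label{split}
\langle F^*-F,J_l\rangle=\sum_{v\in\cL_l}\E[\mu_v(B_v,A_v)\dot A_v]+\sum_{v\in\cL_l}\E[\{\mu_v(A_v^*,A_v)-\mu_v(B_v,A_v)\}\dot A_v].
\end{equation}
Since $A_{\ch(v)}$ is uniform on a cube, Lemma \ref{unit} applies to $(A_v,B_v,\dot A_v)$.

\medskip
\noindent\emph{Step 3: a global bound.} Let $\nu=\sum_{v\in\cL_l}\E\Var(B_v\mid A_v)$. By Lemma \ref{unit}-(i) and (\ref{Sbound}), the first sum in (\ref{split}) is at least $p^{-C}\nu$, and $\|J_l\|\le p^C\sqrt\nu$. Since $N_v^*$ is $C$-Lipschitz, the second sum is at most $p^C\Delta_{l-1}\sqrt\nu$ in absolute value. Hence (\ref{hyp}) gives
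\[
p^{-C}\nu\le p^C(\Delta_{l-1}+\delta)\sqrt\nu+\delta^2 .
\]
Solving for $\sqrt\nu$, and using Lemma \ref{unit}-(ii) with $w\equiv1$, we find
\begin{equation}\label{crude}
\max_{v\in\cL_l}\|N_v-N_v^*\|\le p^C(\Delta_{l-1}+\delta).
\end{equation}

\medskip
\noindent\emph{Step 4: a sharper local bound.} Let $\sigma_l$ be the largest of $\|N_v-N_v^*\|_\infty$ and $\|A_v-A_v^*\|_\infty$ over the units in layers $1,\dots,l$. We claim that there are constants $C_2,C_3\ge1$, depending only on $(k,\kappa)$, such that
\begin{equation}\label{sharp}
\sigma_l\le p^{-C_2}\quad\Longrightarrow\quad\Delta_l\le C_3\Delta_{l-1}+p^{C_3}\delta .
\end{equation}
By (\ref{Sbound}), we can take $C_2$ so large that $S_v$ changes by at most a factor two when each of its arguments moves by at most $\sigma_l$. Put
\[
\tilde\nu=\sum_{v\in\cL_l}\E[w_v(A_v)\Var(B_v\mid A_v)],\qquad E_l^2=\sum_{v\in\cL_l}\|B_v-A_v^*\|_v^2 .
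\]
Lemma \ref{unit}-(i), with $s=w_v/2$, shows that the first sum in (\ref{split}) is at least $c\tilde\nu$. Both $A_v^*$ and $B_v$ are within $\sigma_l$ of $A_v$, so
\[
|\mu_v(A_v^*,A_v)-\mu_v(B_v,A_v)|\le2w_v(A_v)|A_v^*-B_v| .
\]
By the Cauchy--Schwarz inequality, the second sum in (\ref{split}) is at most $CE_l\sqrt{\tilde\nu}$ in absolute value. Also $\|J_l\|\le p^C\sqrt{\tilde\nu}$. Thus (\ref{hyp}) gives $\sqrt{\tilde\nu}\le CE_l+p^C\delta$. Lemma \ref{unit}-(ii) with $w=w_v$, and the triangle inequality, yield
\begin{equation}\label{half}
\Delta_l\le C\sqrt{\tilde\nu}+E_l\le CE_l+p^C\delta .
\end{equation}

It remains to show that $E_l\le C\Delta_{l-1}$. Since $\nabla N_v^*$ is $C$-Lipschitz,
\begin{equation}\label{mvt}
(B_v-A_v^*)^2\le k\sum_{j\in\ch(v)}\{\partial_jN_v^*(A_{\ch(v)})+C\sigma_l\}^2(A_j-A_j^*)^2 .
\end{equation}
Fix $j$, and use the notation of (\ref{Srec}). By (\ref{slope}), $\partial_jN_v^*\asymp\partial_jN_v$ at every point. Also $|b-b^*|_\infty\le\sigma_l$. Hence, for every $a$,
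\[
\{\partial_jN_v^*(a,b)+C\sigma_l\}^2\le C\,\partial_jN_v(a,b)\,\partial_jN_v^*(a,b^*)+C\sigma_l .
\]
Moreover $|N_v(a,b)-N_v^*(a,b^*)|\le C\sigma_l$, so (\ref{Sbound}) gives
\[
w_v(N_v(a,b))\le S_v\big(N_v(a,b),N_v^*(a,b^*)\big)+p^C\sigma_l .
\]
Multiply these two inequalities, take expectations over $(b,b^*)$, and apply (\ref{Srec}). This gives
\[
\E\big[w_v(N_v(a,b))\{\partial_jN_v^*(a,b)+C\sigma_l\}^2\big]\le Cw_j(a)+p^C\sigma_l\le Cw_j(a),
\]
where the last step uses $w_j\ge p^{-C}$ and a sufficiently large $C_2$. The pair $(A_j,A_j^*)$ is independent of $(b,b^*)$. So (\ref{mvt}) implies
\[
\|B_v-A_v^*\|_v^2\le C\sum_{j\in\ch(v)}\|A_j-A_j^*\|_j^2 .
\]
The sets $\ch(v)$ partition $\cL_{l-1}$, and hence $E_l\le C\Delta_{l-1}$. With (\ref{half}), this proves (\ref{sharp}).

\medskip
\noindent\emph{Step 5: induction over the layers.} Suppose $\delta\le p^{-C_4}$, with $C_4$ chosen below. We show that
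\begin{equation}\label{ind}
\Delta_l\le(2C_3)^l\,p^{C_3}\delta,\qquad 0\le l<h .
\end{equation}
This holds for $l=0$. Assume that it holds for all layers below $l$. Since $(2C_3)^h\le p^C$, (\ref{crude}) gives $\|N_v-N_v^*\|\le p^C\delta$ for every unit in layers $1,\dots,l$, with $C$ independent of $C_4$ and $l$. A $C$-Lipschitz function $f$ with $|f|\le1$ on a unit cube of dimension at most $k$ satisfies $\|f\|^2\ge c\|f\|_\infty^{k+2}$. Apply this to each $N_v-N_v^*$, and propagate the uniform errors through the layers. We obtain
\[
\sigma_l\le p^C(p^C\delta)^{2/(k+2)} .
\]
This is at most $p^{-C_2}$ if $C_4=C_4(k,\kappa)$ is large enough. Then (\ref{sharp}) proves (\ref{ind}) for layer $l$. By (\ref{ind}) and (\ref{Sbound}), $\max_{v\ne o}\|A_v-A_v^*\|\le p^C\delta$. If $\delta>p^{-C_4}$, such a bound is trivial, because the hidden units lie in $[0,1]$.

\medskip
\noindent\emph{Step 6: the output unit.} We have $J_h=B_o-F$, and Step 5 gives $\|B_o-F^*\|\le p^C\delta$. By (\ref{hyp}),
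\[
\|J_h\|^2-\|B_o-F^*\|\,\|J_h\|\le\langle F^*-F,J_h\rangle\le\delta\|J_h\|+\delta^2 .
\]
Hence $\|J_h\|\le p^C\delta$, and so $\|F-F^*\|\le p^C\delta$.

For the last assertion, note that under \ref{A1}, replacing one layer of $\theta$ by the same layer of $\theta^*$ gives a point of $\Theta$. So (\ref{hyp}) holds with $\delta^2=\gap_U(\theta)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Let $P_n$ and $P$ denote the empirical and the true expectation. Put $r^2=(M_n+\xi)/n$ and $\rho=\|\varpi q-1\|_\infty$. Write $J_{\theta,l}$ for $J_l$, and define
\[
\Psi_{\theta,l}=\varpi(X)\{F_\theta(X)-Y\}J_{\theta,l}(X).
\]
By Lemma \ref{smooth}, $\|J_{\theta,l}\|_\infty\le p^C$. Since $\varpi\le\kappa$ and $\varpi q\le2$, Assumption \ref{A2}-(i) gives
\[
P|\Psi_{\theta,l}|^m\le C\,m!\,\|J_{\theta,l}\|^2(p^C)^{m-2},\qquad m\ge2 .
\]
Apply Bernstein's inequality, with a union bound over the $h$ layers and a $1/n$-net of $\Theta$. With probability at least $1-e^{-\xi}/2$,
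\begin{equation}\label{emp}
|(P_n-P)\Psi_{\theta,l}|\le p^C\big(r\|J_{\theta,l}\|+r^2\big)
\end{equation}
for all $l$ and all $\theta$ in the net. A Chernoff bound gives $P_nY^2\le C\xi$ with probability at least $1-e^{-\xi}/2$. We work on the intersection of these two events. By Lemma \ref{smooth}, moving $\theta$ to the nearest net point changes $F_\theta$ and $J_{\theta,l}$ uniformly by at most $p^C/n$. It therefore changes $P_n\Psi_{\theta,l}$ and $P\Psi_{\theta,l}$ by at most $p^C\xi/n\le p^Cr^2$. So (\ref{emp}) holds for all $\theta\in\Theta$.

Now fix $\theta$ and $l$, and let $\theta_l$ denote the parameters of layer $l$. The definition of the gap gives
\[
-P_n\Psi_{\theta,l}\le\gap_{U_n}(\theta)+2\lambda\langle\theta_l,\theta_l^*-\theta_l\rangle_\cH\le\gap_{U_n}(\theta)+\lambda\|\theta^*\|_\cH^2 .
\]
On the other hand,
\[
-P\Psi_{\theta,l}=\langle\varpi q\,(f_0-F_\theta),J_{\theta,l}\rangle\ge\langle F^*-F_\theta,J_{\theta,l}\rangle-\big(\|F^*-f_0\|+\rho\|F_\theta-f_0\|\big)\|J_{\theta,l}\| .
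\]
Let $\varepsilon^2$ be the expression in braces in (\ref{oracle}). The last two displays and (\ref{emp}) show that (\ref{hyp}) holds with $\delta=p^C\varepsilon+\rho\|F_\theta-f_0\|$. By Theorem \ref{pop} and the triangle inequality,
\[
\|F_\theta-f_0\|+\max_{v\ne o}\|A_v-A_v^*\|\le p^C\varepsilon+p^C\rho\,\|F_\theta-f_0\| .
\]
Here $C$ does not depend on $C_0$. Choose $C_0$ so that $p^C\rho\le1/2$, and absorb the last term into the left side.
\end{proof}

\subsection{Proof of Theorem \ref{alg}}

\begin{proof}
By Lemma \ref{smooth} and \ref{A3}, $\nabla U_n$ is $\Lambda$-Lipschitz on $\Theta$ when $C_1$ is large enough. The rest is the standard analysis of projected gradient descent. Put $e_t=\theta^{(t+1)}-\theta^{(t)}$. The projection is characterized by
\begin{equation}\label{proj}
-\langle\nabla U_n(\theta^{(t)}),\theta'-\theta^{(t+1)}\rangle_\cH\le\Lambda\langle e_t,\theta'-\theta^{(t+1)}\rangle_\cH,\qquad\theta'\in\Theta .
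\end{equation}
Taking $\theta'=\theta^{(t)}$ and using the Lipschitz bound gives $U_n(\theta^{(t+1)})\le U_n(\theta^{(t)})-\Lambda\|e_t\|_\cH^2/2$. Since $U_n\ge0$, it follows that
\[
\min_{t<T}\|e_t\|_\cH^2\le\frac{2U_n(\theta^{(0)})}{\Lambda T}.
\]
Inequality (\ref{proj}) and the Lipschitz bound also give $\gap_{U_n}(\theta^{(t+1)})\le4R\Lambda\|e_t\|_\cH$. Finally, $U_n\le C(1+P_nY^2)$ on $\Theta$. On the event used in the proof of Theorem \ref{main}, we conclude that
\[
\gap_{U_n}(\hat\theta)\le p^C(1+P_nY^2)R/\sqrt T\le p^C\xi/n .
\]
Substituting this into (\ref{oracle}) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
For the first bound, fix the hidden units, and let $g_o$ range over a small $\beta$-H\"older ball centered at $u\mapsto k^{-1}\sum_ju_j$. These networks belong to $\mathcal F_\beta$. The problem is then Gaussian regression on the uniform $k$-dimensional covariate $A_{\ch(o)}$, whose minimax squared $L^2$ risk over a H\"older ball is of order $n^{-2\beta/(2\beta+k)}$ \citep{S82}.

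The second bound is a dimension count in the manner of \citet{B93}. Take linear hidden units
\[
g_v(u)=u_1+\sum_{j\ge2}\alpha_{vj}u_j,\qquad\alpha_{vj}\in\Big(\frac1{4k},\frac1{2k}\Big).
\]
For $\sum_{j\ge2}\alpha_{vj}\le t\le1$, we have $\Phi_{g_v}(t)=t-\frac12\sum_{j\ge2}\alpha_{vj}$. Hence
\[
N_{g_v}(u)-\tfrac12=(u_1-\tfrac12)+\sum_{j\ge2}\alpha_{vj}(u_j-\tfrac12)\qquad\text{if }|u-\tfrac12\one|_\infty\le\tfrac16 .
\]
At the output unit, put $s(u)=\sum_j\alpha_{oj}(u_j-\frac12)$ with $\alpha_{oj}\in(1/(2k),1/k)$. Take $g_o=s+c_0\omega^{-\beta}\cos(\omega s)$ with $\omega\ge1$. For a small constant $c_0$, all of these networks belong to $\mathcal F_\beta$. On the cube $Q$ with center $\frac12\one$ and side $\ell=2^{-h}/3$, such a network equals
\[
b^\top(x-\tfrac12\one)+c_0\omega^{-\beta}\cos\{\omega b^\top(x-\tfrac12\one)\},
\]
where $b_i$ is the product of the weights on the path from input $i$ to the output.

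There are $1+\sum_v(k_v-1)=p$ free weights. In logarithmic coordinates, the map from these weights to $b$ is linear. It is also injective, because each weight is a coordinate of $b$ or a ratio of two coordinates, found by following first children down the tree. So $b$ ranges over a nonempty open subset of the positive orthant. For large $\omega$, at least a constant multiple of $\omega^p$ of these vectors satisfy $\omega b\in(2\pi/\ell)\mathbb Z^p$. The corresponding cosines are orthogonal in $L^2(Q)$, each with squared norm $\ell^p/2$.

Choose $\omega$ of order $n^{1/p}$ so that there are at least $2(n+p+2)$ such cosines. Given the design, the space containing $\hat f$ and the affine functions together span at most $n+p+2$ dimensions. By Bessel's inequality, the average squared $L^2(Q)$ distance from the cosines to this span is at least $\ell^p/4$. The average risk over these networks is therefore at least $c_0^2\omega^{-2\beta}\ell^p/4\ge c'n^{-2\beta/p}$.
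\end{proof}

\end{document}
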